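# Single-Step Policy Optimization is Secretly KL-Dimensional Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2025) showed that Zeroth-Order Optimization (ZOO) with Gaussian perturbations is an instance of single-step Policy Optimization (PO). This paper proves a converse that covers every policy. Any policy $Q$ is *exactly* the law of an initial point plus a linear combination of $O(1+\mathrm{KL}(Q\|\pi_0))$ Gaussian perturbations on average, where $\pi_0$ is the initial Gaussian policy. The coefficients come from one universal codebook, for which this number is optimal up to a constant for each $Q$. The core is a geometric theorem: a random subspace of dimension $O(\log(2/a))$ meets an arbitrary set of Gaussian measure $a$ with constant probability. No convexity, smoothness or low-rank structure is assumed. Consequently, PO with KL budget $K$ reduces to ZOO in a dimension linear in $K$, whatever the number of parameters. For adversarial convex losses with bandit feedback, we obtain regret $\mathrm{poly}(K,\log T)\sqrt T$ against all policies within the budget, and show that this problem is equivalent to $K$-dimensional ZOO up to logarithmic factors in the dimension.

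## 1. Introduction

A zeroth-order method draws Gaussian directions $u_1,u_2,\dots$, evaluates the loss along them, and typically returns a point $\theta_0+\sum_i c_iu_i$. Qiu et al. (2025) identified this procedure with REINFORCE for a Gaussian policy, and found that reusing old directions together with their function values helps in practice. Their equivalence runs in one direction and concerns one small family of policies. It leaves two questions. Which policies can be produced by recombining random directions? How many directions are needed before drawing new ones becomes unnecessary?

Two familiar calculations suggest pessimistic answers. Approximating a prescribed vector in $\mathbb R^d$ takes order $d$ random directions. Sampling a policy $Q$ by selecting one of several draws from $\pi_0$ takes exponentially many draws in $\mathrm{KL}(Q\|\pi_0)$. We show that the true answer is the KL divergence itself.

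Our **first** contribution is a hitting theorem (Thm. 3.1). Every set of Gaussian measure $e^{-K}$ is reached by a combination of $O(1+K)$ directions in expectation. For convex sets, a bound of this order for the linear span follows from conic integral geometry. For general sets, the second-moment method stops at order $K^2$.

Our **second** contribution is an exact representation of every policy (Thm. 3.2). Up to absolute constants, the number of directions that a policy needs *equals* one plus its KL divergence. The KL-regularized PO objective is therefore a ZOO objective with a penalty on the number of directions (Cor. 3.4).

Our **third** contribution is a reduction from PO to low-dimensional ZOO (Sec. 4). It yields dimension-free $\sqrt T$ regret for convex losses, with a converse reduction, and for nonconvex polynomial losses. Earlier work is discussed in Appx. A.

## 2. Preliminaries

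**Problem Setup.** A *policy* is a probability measure $Q$ on $\mathbb R^d$. The initial policy is $\pi_0=\mathcal N(\theta_0,\mu^2I_d)$. After the substitution $x\mapsto\theta_0+\mu x$ we may take $\pi_0=\gamma\triangleq\mathcal N(0,I_d)$, and we write $\mathrm{KL}(Q)\triangleq\mathrm{KL}(Q\|\gamma)$. A *loss* is a Borel function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is bounded below. Logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences. In particular, $C$ never depends on $d$.

**Policy Optimization.** The constrained and regularized single-step objectives are
$$J_K(f)\triangleq\inf_{\mathrm{KL}(Q)\le K}\mathbb E_Qf,\qquad V_\lambda(f)\triangleq\inf_Q\{\mathbb E_Qf+\lambda\,\mathrm{KL}(Q)\}.$$
The Gaussian policies of Qiu et al. (2025) are among the competitors. We also use the quantile
$$q_K(f)\triangleq\inf\{t:\gamma(f\le t)\ge e^{-K}\},$$
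which is roughly the loss of the best of $e^K$ independent draws from $\gamma$.

**Zeroth-Order Iterates.** Let $u_1,u_2,\dots$ be independent with law $\gamma$. For $\omega\in\mathbb R^k$ put
$$x(\omega)\triangleq\sum_{i=1}^k\omega_iu_i .$$
Finite-difference ZOO with SGD or momentum updates produces iterates of this form. For a fixed unit vector $\omega$, the point $x(\omega)$ has law $\gamma$. Other laws arise when $\omega$ is chosen after seeing the directions.

**Codebook.** Define sets $\Omega_k$ of unit vectors in $\mathbb R^k$ recursively. The set $\Omega_k$ consists of:

- (I) the *flat* vectors $v/\|v\|$ with $v\in\{-1,0,1\}^k\setminus\{0\}$;
- (II) the *merges* $(\tfrac12\omega,\tfrac{\sqrt3}2\omega')$ with $\omega\in\Omega_i$, $\omega'\in\Omega_{k-i}$ and $1\le i<k$.

By induction, prepending or appending zeros to a codeword gives a codeword. A codeword is determined by a sign pattern, a division of $\{1,\dots,k\}$ into intervals, and a binary tree on those intervals. Hence
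$$|\Omega_k|\le3^k2^k4^k=24^k. \tag{1}$$

## 3. A Zeroth-Order Framework for Policy Optimization

We first show that few directions reach any set (Sec. 3.1). We then pass from sets to policies (Sec. 3.2) and from policies to objectives (Sec. 3.3).

### 3.1 Reaching an Arbitrary Set

For a Borel set $A\subseteq\mathbb R^d$, let
$$\tau(A)\triangleq\min\{k:\ x(\omega)\in A\text{ for some }\omega\in\Omega_k\}.$$
This hitting time is logarithmic in the inverse measure of $A$ (proof in Appx. C.3).

**Theorem 3.1 (Hitting).** *For every $d$ and every Borel set $A\subseteq\mathbb R^d$ with $\gamma(A)\ge e^{-K}$,*
$$\mathbb E\,\tau(A)\le C(1+K).$$
*Consequently, for $p\in(0,1]$, we have $\mathbb P(\tau(A)>k)\le p$ whenever $k\ge C(1+K)\log(2/p)$.*

**Remark.** Applied to a cone, the theorem says that a uniformly random subspace of dimension $C\log(2/a)$ meets any given subset of the sphere of measure $a$ with probability at least $1/2$. The set itself is met, so no neighborhood and no continuity are involved. Applied to a sublevel set, it says that if a fraction $a$ of the Gaussian perturbations of $\theta_0$ solve a task, then the intrinsic dimension of that task, in the sense of Li et al. (2018), is $O(\log(2/a))$.

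### 3.2 KL Divergence as a Number of Directions

A *representation* of $Q$ is a random pair $(\tau,\omega)$, defined jointly with the directions, such that $\omega\in\Omega_\tau$ and $x(\omega)$ has law exactly $Q$. Let $\operatorname{dir}(Q)$ be the infimum of $\mathbb E\tau$ over all representations. The following is our main result (proof in Appx. C.4).

**Theorem 3.2 (Policy Equivalence).** *For every $d$ and every policy $Q$ on $\mathbb R^d$,*
$$\max\{1,\tfrac14\mathrm{KL}(Q)\}\ \le\ \operatorname{dir}(Q)\ \le\ C\,(1+\mathrm{KL}(Q)).$$
*When $\mathrm{KL}(Q)<\infty$, the upper bound is attained by a randomized rule that reads the directions in order and stops at time $\tau$.*

**Remark.** Consider a stopping rule that must return one of the $u_i$ themselves. Wald's identity gives $Q(A)\le\gamma(A)\,\mathbb E\tau$ for all $A$, so $\mathbb E\tau\ge e^{\mathrm{KL}(Q)}$. Combining directions therefore gives an exponential saving over selecting among them, for every policy.

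By Markov's inequality, a fixed number $C(1+\mathrm{KL}(Q))/\varepsilon$ of directions reproduces $Q$ within total variation $\varepsilon$. This is optimal even with arbitrary real coefficients (proof in Appx. C.5).

**Theorem 3.3 (Optimality).** *Let $K\ge384$, $0<\varepsilon\le1/4$ and $d\ge K/(4\varepsilon)$. There are a policy $Q$ with $\mathrm{KL}(Q)\le K$ and a set $D$ with $Q(D)\ge3\varepsilon$ such that*
$$\mathbb P\big(\operatorname{span}(u_1,\dots,u_k)\cap D\ne\emptyset\big)<2\varepsilon\qquad\text{for all }k<\frac{K}{384\,\varepsilon}.$$

### 3.3 Equivalence of Objectives

Consider the ZOO objective that charges $\lambda>0$ for each direction:
$$S_\lambda(f)\triangleq\mathbb E\min_{k\ge1}\ \min_{\omega\in\Omega_k}\{f(x(\omega))+\lambda k\}.$$
It agrees with the regularized PO objective up to a constant factor in $\lambda$ and an additive $O(\lambda)$ (proof in Appx. C.6).

**Corollary 3.4 (Objective Equivalence).** *For every loss $f$ and every $\lambda>0$,*
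$$V_{\lambda/4}(f)\ \le\ S_\lambda(f)\ \le\ V_{C\lambda}(f)+C\lambda .$$

## 4. Policy Optimization with Direction Reuse

### 4.1 Algorithm Design

Sec. 3 suggests drawing the directions once and reusing them for the whole run.

> **Algorithm 1: PO with Direction Reuse**
>
> **Input:** feasible set $\mathcal X\subseteq\mathbb R^d$, number of directions $k$, a $k$-dimensional ZOO method.
>
> 1. Draw $u_1,\dots,u_k$ and let $\mathcal A=\{\omega\in\Omega_k:x(\omega)\in\mathcal X\}$.
> 2. If $\mathcal A$ is empty, play an arbitrary point of $\mathcal X$ throughout.
> 3. Otherwise run the ZOO method on $\mathcal A$, or on its convex hull if $\mathcal X$ is convex.
> 4. Answer each query $\omega$ by playing $x(\omega)$ and returning the observed feedback.

The cost of this restriction is governed by $f_k^*\triangleq\min_{\omega\in\Omega_k}f(x(\omega))$, where $f=+\infty$ outside $\mathcal X$ (proof in Appx. C.7).

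**Theorem 4.1 (Fixed Directions).** *Let $K\ge1$, $p\in(0,1]$, and let $f$ be a loss.*

- *(a) If $0\le f\le1$ on $\mathbb R^d$, then $\mathbb Ef_k^*\le J_K(f)+CK/k$.*
- *(b) If $k\ge CK\log(2/p)$, then $f_k^*\le q_K(f)$ with probability at least $1-p$.*
- *(c) If $k\ge CK\log(2/p)$ and $f$ is convex, then $f_k^*\le J_K(f)$ with probability at least $1-p$.*

**Remark.** Parts (b) and (c) have no approximation error. The rate in (a) is optimal, as $f=1-\mathbf 1_D$ in Thm. 3.3 shows. The reduction does not depend on the type of feedback, so it applies equally to exact values, noisy values and comparisons.

### 4.2 Dimension-Free Regret

An adversary fixes Borel losses $f_1,\dots,f_T:\mathcal X\to[0,1]$ in advance, on a known closed set $\mathcal X$. In round $t$ the learner plays $x_t\in\mathcal X$ and observes only $f_t(x_t)$. Let $F=\sum_tf_t$, extended by $+\infty$ outside $\mathcal X$. We assume $\gamma(\mathcal X)\ge e^{-K}$, which says exactly that some policy within the budget is supported on $\mathcal X$.

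For convex losses we compare two minimax values.

- $\mathrm{PO}(K,T)$ is the minimax value of $\mathbb E\sum_tf_t(x_t)-J_K(F)$, in the worst case over *all dimensions $d$* and all such compact convex $\mathcal X$.
- $\mathrm{ZO}(k,T)$ is the usual minimax regret against the best point, in the worst case over compact convex sets of dimension at most $k$.

The two agree up to logarithmic factors in their first argument (proof in Appx. C.8).

**Theorem 4.2 (Regret Equivalence).** *Let $K\ge1$ and $k=\lceil CK\log(2T)\rceil$.*

*(a) For every integer $m\ge1$ with $m\log(3Tm^{3/2})\le K$,*
$$\mathrm{ZO}(m,T)-1\ \le\ \mathrm{PO}(K,T).$$
*Conversely,*
$$\mathrm{PO}(K,T)\ \le\ \mathrm{ZO}(k,T)+1 .$$

*(b) Suppose the $f_t$ are polynomials of degree at most $r$, with neither $\mathcal X$ nor the $f_t$ required to be convex. Then Algorithm 1, with a suitable ZOO method, achieves*
$$\mathbb E\sum_tf_t(x_t)-q_K(F)\le C\sqrt{\tbinom{k+r}{r}\,k\,T}.$$

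**Remark.** Lattimore (2020) proved $\mathrm{ZO}(k,T)\le Ck^{5/2}\sqrt T\log(2kT)$. Hence $\mathrm{PO}(K,T)=\tilde O(K^{5/2}\sqrt T)$, with no dependence on $d$ even inside the logarithms. Every other upper or lower bound for $\mathrm{ZO}$ transfers in the same way. For example, the $\tilde O(k^{3/2}\sqrt T)$ rate reported by Bakhtiari et al. (2026) becomes $\tilde O(K^{3/2}\sqrt T)$.

## 5. Conclusion

The KL divergence of a policy from a Gaussian equals, up to constants, the number of Gaussian directions needed to produce it. The link between ZOO and single-step PO therefore holds in both directions and for all policies. Under this link, a KL budget plays the role of a dimension.

## Appendix A. Related Work

**Random Subspaces.** Li et al. (2018) and Aghajanyan et al. (2021) observed that training succeeds in small random subspaces. Larsen et al. (2022) studied this through the escape theorem of Gordon (1988), which gives a condition for a subspace to *miss* a set. For convex cones there is a matching condition for hitting (Amelunxen et al., 2014), and Cartis et al. (2023) applied such tools to optimization. Together with Gaussian concentration, that condition shows that a span of $O(K)$ directions meets a convex set of measure $e^{-K}$. Our convex corollaries could therefore also be derived from it, with the span in place of the codebook.

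For general sets, Liu et al. (2026) use the miss probability $(1-a)^k$ of independent draws, which needs $k$ of order $1/a$. The subspace sampling theorem of Klartag and Regev (2011), which strengthens a lemma of Raz (1999), uses hypercontractivity and needs a dimension that is a superlinear polynomial in $\log(1/a)$. We know of no earlier linear bound for general sets. Hermite second-moment estimates for the map $\omega\mapsto x(\omega)$ appear in Ghazi et al. (2018). Our division into a pseudorandom case and a density increment is in the spirit of the spread method (Alweiss et al., 2021).

**Simulating a Distribution.** Harsha et al. (2010) and Li and El Gamal (2018) describe a sample of $Q$ with about $\mathrm{KL}(Q)$ nats by pointing to one of exponentially many draws. Flamich et al. (2020) reduce this work for Gaussian targets, approximately, by splitting a sample into increments of small KL divergence. Our merge step uses the same idea. Splitting alone does not settle the general case, because an increment of small KL divergence can have a huge likelihood ratio on a rare event. Lemma B.2 handles such jumps. Our passage from hitting probabilities to exact laws is a version of the selection theorem of Artstein (1983).

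**Dimension-Free ZOO.** Existing dimension-free rates commonly assume a Hessian of small effective rank or trace norm (Malladi et al., 2023; Akiyama, 2026). Closer to our setting, Gopi et al. (2022) sample Gaussian-regularized Gibbs measures of Lipschitz convex losses with a nearly dimension-free number of value queries. They can evaluate the same loss repeatedly, whereas Thm. 4.2 sees one value of each adversarial loss. For unstructured losses, regret against smoothed policies is polynomial in the density ratio (Krishnamurthy et al., 2020), and so exponential in $K$.

## Appendix B. Theoretical Analysis

This section states the tools and the two lemmas behind Thm. 3.1. Norms and inner products of functions are taken under $\gamma$. We use the noise operator
$$\mathsf Th(x)\triangleq\mathbb E\,h\big(\tfrac12x+\tfrac{\sqrt3}2W\big),\qquad W\sim\gamma,$$
which is self-adjoint and preserves $\gamma$-averages. Every $\psi\in L^2(\gamma)$ has an orthogonal Hermite expansion $\sum_{j\ge0}\psi_j$, where $\psi_j$ is a polynomial of degree at most $j$. We write $\psi_{\ge j}=\sum_{i\ge j}\psi_i$. We rely on three classical facts.

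- **(F1) Mehler's formula.** For $|\rho|\le1$, $\mathbb E\,\psi_j(\rho x+\sqrt{1-\rho^2}\,W)=\rho^j\psi_j(x)$. Hence $\rho$-correlated standard Gaussian vectors satisfy $\mathbb E\,\psi(X)\psi(X')=\sum_j\rho^j\|\psi_j\|_2^2$.
- **(F2) Hypercontractivity** (Nelson, 1973). We have $\|\mathsf Th\|_2\le\|h\|_{5/4}$. Every polynomial $P$ of degree at most $j$ satisfies $\|P\|_4^4\le9^j\|P\|_2^4$.
- **(F3) Reverse hypercontractivity** (Borell, 1982). For $\rho$-correlated standard Gaussian vectors with $0\le\rho<1$ and Borel sets $E,E'$, we have $\mathbb P(X\in E,\,X'\in E')\ge(\gamma(E)\gamma(E'))^{1/(1-\rho)}$.

**Lemma B.1 (Detection after Noise).** *Let $\psi=\psi_j$ for some $j\ge1$. There is a Borel set $H$ with $\gamma(H)\le2^{17j}\|\psi\|_2^2$ such that $\mathsf T\mathbf 1_H(x)\ge7/8$ whenever $|\psi(x)|\ge1$.*

Fix $\ell\triangleq1024$. For a set $A$ with $\gamma(A)>0$, let $X\sim\gamma(\cdot\mid A)$, let $W\sim\gamma$ be independent of $X$, and put
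$$Y\triangleq\tfrac12X+\tfrac{\sqrt3}2W,\qquad Z\triangleq\frac{\mathsf T\mathbf 1_A}{\gamma(A)}. \tag{2}$$
By self-adjointness, $Z$ is the density of $Y$ with respect to $\gamma$. Call $A$ *diffuse* if $\mathbb P(Z(Y)>e^\ell)\le1/2$.

**Lemma B.2 (Diffuse Sets).** *There is an absolute constant $C_1$ such that every diffuse set with $\gamma(A)\ge e^{-n}$, where $n\ge1$, satisfies $\mathbb E\,\tau(A)\le C_1n$.*

**Remark.** The lemmas are proved in Appx. C.1 and C.2. If a nearly orthogonal code often misses $A$, then on most of $A$ some Hermite component is abnormally large. Lemma B.1 shows that this stays visible after noise, so $A$ cannot be diffuse. For a set that is not diffuse, Appx. C.3 splits the hitting problem into two smaller ones, at a cost that is only logarithmic in the smaller part.

## Appendix C. Proofs

### C.1 Proof of Lemma B.1

Define
$$D=\{|\psi|\ge8^{-j}\},\qquad H=\{\mathsf T\mathbf 1_D>2^{-11j}\}.$$
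Two applications of Markov's inequality give $\gamma(H)\le2^{11j}\gamma(D)\le2^{17j}\|\psi\|_2^2$.

Fix $x$ with $|\psi(x)|\ge1$. With independent $W_1,W_2\sim\gamma$, set
$$Y_1=\tfrac12x+\tfrac{\sqrt3}2W_1,\qquad Y_2=\tfrac12Y_1+\tfrac{\sqrt3}2W_2=\tfrac14x+\tfrac{\sqrt{15}}4W'.$$
Here $W'=(W_1+2W_2)/\sqrt5$ is standard Gaussian and has correlation $1/\sqrt5<1/2$ with $W_1$.

The variable $P=\psi(Y_2)$ is a polynomial of degree at most $j$ in $W'$, and $|\mathbb EP|\ge4^{-j}$ by (F1). The Paley–Zygmund inequality and (F2) give
$$\mathbb P(Y_2\in D)\ \ge\ \mathbb P\big(P^2\ge\tfrac14\mathbb EP^2\big)\ \ge\ \tfrac9{16}\,9^{-j}\ \ge\ 16^{-j}.$$
Let $b=\mathbb P(Y_1\notin H)$. Then
$$(b\,16^{-j})^2\overset{(a)}{\le}\mathbb P(Y_1\notin H,\ Y_2\in D)\overset{(b)}{\le}b\,2^{-11j},$$
where $(a)$ is (F3) for $(W_1,W')$, and $(b)$ uses $\mathbb P(Y_2\in D\mid Y_1)=\mathsf T\mathbf 1_D(Y_1)$. Hence $b\le2^{-3j}\le1/8$. Finally, $\mathsf T\mathbf 1_H(x)=1-b$. ∎

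### C.2 Proof of Lemma B.2

**The code.** Let $\delta=1/\lceil2^{28}e^\ell\rceil$, an absolute constant. Let $m$ be the least integer with $\delta^m\le e^{-n}/256$, and put
$$N=\delta^{-m},\qquad k=\lceil4\delta^{-2}\log N\rceil .$$
Since $\log N\le n+\log(256/\delta)$, we have $k\le Cn$.

By Hoeffding's inequality, two independent uniform vectors in $\{\pm k^{-1/2}\}^k$ have inner product exceeding $\delta$ in absolute value with probability at most $2e^{-k\delta^2/2}\le2/N^2$. A union bound yields flat codewords $\omega^1,\dots,\omega^N$ whose pairwise inner products lie in $[-\delta,\delta]$.

Put $X_i=x(\omega^i)$, and let $\mathcal M$ be the event that no $X_i$ lies in $A$. We show that $\mathbb P(\mathcal M)\le1/2$. Applying this to successive independent blocks of $k$ directions then gives $\mathbb E\,\tau(A)\le2k$.

**The miss function.** Suppose that $\mathbb P(\mathcal M)>1/2$, and define
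$$\varphi(x)=\frac1N\sum_{i=1}^N\mathbb P(\mathcal M\mid X_i=x).$$
Each $X_i$ has law $\gamma$. So $\varphi_0=\mathbb P(\mathcal M)>1/2$, and $\varphi=0$ almost everywhere on $A$.

For $1\le j\le m$, take $\psi=\varphi_{\ge j}$. Then
$$\|\psi\|_2^2=\langle\varphi,\psi\rangle=\mathbb E\Big[\mathbf 1_{\mathcal M}\,\frac1N\sum_i\psi(X_i)\Big]\overset{(a)}{\le}\Big(\frac1N+\delta^j\Big)^{1/2}\|\psi\|_2,$$
where $(a)$ uses Cauchy–Schwarz and then (F1) for each pair $X_i,X_{i'}$. Therefore
$$\|\varphi_{\ge j}\|_2^2\le2\delta^j\qquad(1\le j\le m). \tag{3}$$

Let $X$ and $Y$ be as in (2). By (3),
$$\mathbb P\big(|\varphi_{\ge m}(X)|>\tfrac14\big)\le e^n\cdot16\cdot2\delta^m\le\tfrac18 .$$
Since $\varphi(X)=0$ almost surely and $\varphi_0>1/2$, with probability at least $7/8$ we have $|\sum_{1\le j<m}\varphi_j(X)|\ge1/4$. Because $\sum_{j\ge1}8^{-j}<1/4$, on this event there is some $1\le j<m$ with $|8^j\varphi_j(X)|\ge1$.

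**The contradiction.** Let $H_j$ be the set given by Lemma B.1 for $8^j\varphi_j$, and let $H=\bigcup_{1\le j<m}H_j$. Conditioning on $X$ gives
$$\mathbb P(Y\in H)\ge(7/8)^2>3/4.$$
On the other hand, (3) gives
$$\gamma(H)\le\sum_{j\ge1}2\,(2^{23}\delta)^j\le2^{25}\delta\le e^{-\ell}/8 .$$
Since $A$ is diffuse,
$$\mathbb P(Y\in H)\le\mathbb P(Z(Y)>e^\ell)+e^\ell\gamma(H)\le5/8,$$
a contradiction. ∎

### C.3 Proof of Thm. 3.1

For integers $n\ge\ell$, let $\Phi(n)$ be the supremum of $\mathbb E\,\tau(A)$ over all $d$ and all Borel sets with $\gamma(A)\ge e^{-n}$. We prove by strong induction that
$$\Phi(n)\le2C_1(n-\sqrt n). \tag{4}$$
Let $\gamma(A)\ge e^{-n}$. If $A$ is diffuse, Lemma B.2 gives $\mathbb E\,\tau(A)\le C_1n\le2C_1(n-\sqrt n)$. Suppose from now on that $A$ is not diffuse.

**Choosing a level.** By (F2),
$$\mathbb EZ(Y)=\|Z\|_2^2\le\gamma(A)^{-2/5}\le e^{2n/5}.$$
Hence $\mathbb P(Z(Y)>e^{n/2})\le e^{-n/10}<1/4$, and so
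$$\mathbb P\big(e^\ell<Z(Y)\le e^{n/2}\big)>1/4 .$$
This is impossible for $n\le2\ell$, which settles the base of the induction. Otherwise, since $\sum_{L\ge\ell}L^{-2}<1/4$, there is an integer $L$ with $\ell\le L\le n/2$ and
$$\mathbb P\big(e^L<Z(Y)\le e^{L+1}\big)\ge L^{-2}.$$
Let $B=\{Z>e^L\}$. As $Z$ is the density of $Y$,
$$\gamma(B)\ge e^{-L-1}L^{-2}\ge e^{-L'},\qquad L'\triangleq L+\lceil1+2\log L\rceil .$$
For $L\ge1024$ we have $2+2\log L\le\sqrt L/2$. Thus $L'\le L+\sqrt L/2$, and both $L'$ and $n-L$ lie in $[\ell,n)$.

**Splitting.** For $y\in B$, the set $A_y=\{w:\tfrac12y+\tfrac{\sqrt3}2w\in A\}$ satisfies
$$\gamma(A_y)=\gamma(A)Z(y)\ge e^{-(n-L)}.$$
Read directions until time $\tau(B)$. Take the first $\omega\in\Omega_{\tau(B)}$, in a fixed order, with $y=x(\omega)\in B$. The remaining directions are independent standard Gaussians, independent of $y$. Read them until some codeword $\omega'$, applied to these new directions, lands in $A_y$. The merge $(\tfrac12\omega,\tfrac{\sqrt3}2\omega')$ then lands in $A$. Consequently,
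$$\mathbb E\,\tau(A)\le\Phi(L')+\Phi(n-L)\overset{(a)}{\le}2C_1\Big(n-\tfrac12\sqrt L-\sqrt{n-L}\Big)\overset{(b)}{\le}2C_1(n-\sqrt n).$$
Here $(a)$ is the induction hypothesis together with $L'-\sqrt{L'}\le L-\sqrt L/2$. Step $(b)$ holds because $L\le n/2$ gives
$$\sqrt n-\sqrt{n-L}=\frac{L}{\sqrt n+\sqrt{n-L}}\le\frac{\sqrt L}2 .$$
This proves (4). Taking $n=\max\{\ell,\lceil K\rceil\}$ bounds the expectation.

By Markov's inequality, a block of $\lceil2\,\mathbb E\tau(A)\rceil$ directions reaches $A$ with probability at least $1/2$. Independent blocks give the tail bound. ∎

### C.4 Proof of Thm. 3.2

**Lower bound.** Clearly $\tau\ge1$. Let $(\tau,\omega)$ represent $Q$, and put $p_{k,w}=\mathbb P(\tau=k,\,\omega=w)$. For fixed $w$, the point $x(w)$ has law $\gamma$. Its law conditioned on an event of probability $p_{k,w}$ therefore has density at most $1/p_{k,w}$. Convexity of the KL divergence gives
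$$\mathrm{KL}(Q)\le\sum_{k,w}p_{k,w}\log\frac1{p_{k,w}}\overset{(a)}{\le}\sum_{k,w}p_{k,w}\log48^k\le4\,\mathbb E\tau,$$
where $(a)$ is Gibbs' inequality, using $\sum_k|\Omega_k|\,48^{-k}\le1$ from (1).

The upper bound takes three steps.

**Step 1: Sets of any measure.** Fix a real number $n\ge1$. By Thm. 3.1 there is an integer $k_n\le Cn$ such that, in every dimension, each set of measure at least $e^{-n}/2$ is reached within $k_n$ directions with probability at least $1/2$. We claim that every Borel set $A$ satisfies
$$\mathbb P(\tau(A)\le k_n)\ge\tfrac14\min\{1,\,e^n\gamma(A)\}. \tag{5}$$
Only the case $0<\gamma(A)<e^{-n}$ needs proof. Put $M=\lceil e^{-n}/\gamma(A)\rceil\le2e^{-n}/\gamma(A)$. Let $A'\subseteq(\mathbb R^d)^M$ be the set of tuples with at least one component in $A$. Its Gaussian measure is at least $1-\exp(-e^{-n})\ge e^{-n}/2$. A codeword that reaches $A'$ reaches $A$ in some component. A union bound over the components gives
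$$\tfrac12\le\mathbb P(\tau(A')\le k_n)\le M\,\mathbb P(\tau(A)\le k_n),$$
which proves (5).

**Step 2: Bounded densities.** Suppose that $Q$ has density $g\le e^n$ with respect to $\gamma$, and write $k=k_n$. Then $Q(A)\le\min\{1,e^n\gamma(A)\}$, so (5) gives
$$\mathbb P(\tau(A)\le k)\ge\tfrac14Q(A)\qquad\text{for all Borel }A. \tag{6}$$

A *selection rule* is a family $(a_\omega)_{\omega\in\Omega_k}$ of nonnegative measurable functions of $u_1,\dots,u_k$ with $\sum_\omega a_\omega\le1$. It outputs $x(\omega)$ with probability $a_\omega$ and fails with the remaining probability. Its output has the sub-probability density
$$g_a(x)=\sum_{\omega\in\Omega_k}\mathbb E[a_\omega\mid x(\omega)=x].$$
The rules form a closed, bounded, convex subset of a Hilbert space, and $a\mapsto g_a$ is a bounded linear map into $L^2(\gamma)$. So the set of all $g_a$ is convex and weakly compact.

Let $\psi\in L^2(\gamma)$, with positive part $\psi_+$. Then
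$$\sup_a\langle g_a,\psi\rangle=\mathbb E\max_{\omega\in\Omega_k}\psi_+(x(\omega))=\int_0^\infty\mathbb P\big(\tau(\{\psi>t\})\le k\big)\,dt\overset{(a)}{\ge}\tfrac14\mathbb E_Q\psi_+\ge\langle g/4,\psi\rangle,$$
where $(a)$ is (6). No $\psi$ separates $g/4$ from the set of all $g_a$, so $g_a=g/4$ for some rule.

This rule succeeds with probability $1/4$, and given success its output has law exactly $Q$. Apply it to fresh blocks of $k$ directions until it succeeds, and pad the chosen codeword with leading zeros. This represents $Q$ with $\mathbb E\tau=4k_n\le Cn$.

**Step 3: General policies.** Let $\mathrm{KL}(Q)<\infty$ and $g=dQ/d\gamma$. Define
$$E_1=\{g\le e\},\qquad E_i=\{e^{i-1}<g\le e^i\}\ \ (i\ge2),\qquad w_i=Q(E_i).$$
Draw $i$ with probability $w_i$, independently of the directions. Apply Step 2 to $Q(\cdot\mid E_i)$, whose density is at most $e^i/w_i$. The output has law $Q$, and
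$$\mathbb E\tau\le C\sum_iw_i\Big(i+\log\frac1{w_i}\Big)\overset{(a)}{\le}C\sum_iw_i\,i\le C\big(1+\mathbb E_Q(\log g)_+\big)\overset{(b)}{\le}C\,(1+\mathrm{KL}(Q)).$$
Here $(a)$ is Gibbs' inequality with the weights $2^{-i}$, and $(b)$ uses $g\log g\ge-1/e$. ∎

### C.5 Proof of Thm. 3.3

Put $K'=K/(4\varepsilon)$, so that $384\le K'\le d$. Define
$$Q'=\mathcal N(\sqrt{2K'}\,e_1,I_d),\qquad Q=(1-4\varepsilon)\gamma+4\varepsilon Q',\qquad D=\Big\{x\ne0:\frac{x_1^2}{\|x\|^2}\ge\frac{K'}{24d}\Big\}.$$
By convexity, $\mathrm{KL}(Q)\le4\varepsilon K'=K$. Under $Q'$, Chebyshev's inequality gives $x_1\ge\sqrt{K'}$ with probability at least $7/8$. Since $\mathbb E_{Q'}\|x\|^2\le3d$, also $\|x\|^2\le24d$ with probability at least $7/8$. Hence $Q'(D)\ge3/4$ and $Q(D)\ge3\varepsilon$.

Let $k<K/(384\varepsilon)$, so $k<d$. Let $\beta$ be the squared length of the projection of $e_1$ onto the span of $u_1,\dots,u_k$. If the span meets $D$, then $d\beta\ge K'/24$. The variable $\beta$ has law $\mathrm{Beta}(k/2,(d-k)/2)$, so its product with an independent $\chi^2_d$ variable is $\chi^2_k$. Jensen's inequality gives $\mathbb Ee^{d\beta/4}\le\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. The probability of meeting $D$ is therefore at most
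$$e^{k/2-K'/96}<e^{-K/(768\varepsilon)}\le e^{-1/(2\varepsilon)}\le2\varepsilon.\qquad∎$$

### C.6 Proof of Cor. 3.4

For any $Q$ with finite divergence, inserting the representation of Thm. 3.2 into the minimum gives
$$S_\lambda(f)\le\mathbb E_Qf+C\lambda(1+\mathrm{KL}(Q)).$$
For the other inequality, the minimum defining $S_\lambda(f)$ is attained, because $f$ is bounded below and each $\Omega_k$ is finite. Let $(\tau,\omega)$ be the first minimizer in a fixed order, and let $Q$ be the law of $x(\omega)$. By Thm. 3.2,
$$S_\lambda(f)=\mathbb E_Qf+\lambda\,\mathbb E\tau\ge\mathbb E_Qf+\tfrac\lambda4\mathrm{KL}(Q)\ge V_{\lambda/4}(f).\qquad∎$$

### C.7 Proof of Thm. 4.1

(a) Represent a policy $Q$ with $\mathrm{KL}(Q)\le K$ as in Thm. 3.2. On the event $\tau\le k$, padding gives $f_k^*\le f(x(\omega))$. Hence
$$\mathbb Ef_k^*\le\mathbb E_Qf+\mathbb P(\tau>k)\le\mathbb E_Qf+CK/k.$$

(b) The function $\Psi(t)=\gamma(f\le t)$ is right-continuous, so $\Psi(q_K(f))\ge e^{-K}$. Apply Thm. 3.1 to $\{f\le q_K(f)\}$.

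(c) We may assume $J_K(f)<\infty$. Since $f$ is convex and $\gamma$ is log-concave, $\log\Psi$ is concave on $\mathbb R$ by the Prékopa–Leindler inequality. Every distribution function satisfies $\gamma(\Psi(f)\le s)\le s$, and so $\mathbb E_\gamma\Psi(f)^{-1/2}\le2$. For any $Q$ with $\mathrm{KL}(Q)\le K$ and $\mathbb E_Qf<\infty$,
$$-\tfrac12\log\Psi(\mathbb E_Qf)\overset{(a)}{\le}\mathbb E_Q\big[-\tfrac12\log\Psi(f)\big]\overset{(b)}{\le}K+\log2,$$
where $(a)$ is Jensen's inequality and $(b)$ is the Donsker–Varadhan inequality. Thus $\Psi(\mathbb E_Qf)\ge e^{-2K-2}$ for all such $Q$, which gives $q_{2K+2}(f)\le J_K(f)$. Now apply (b) with budget $2K+2$. ∎

### C.8 Proof of Thm. 4.2

**Upper bound in (a).** The total loss $F$ is convex and does not depend on the directions. By Thm. 4.1(c), with probability at least $1-1/T$, some $\omega\in\mathcal A$ satisfies $F(x(\omega))\le J_K(F)$.

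Given the directions, the maps $\omega\mapsto f_t(x(\omega))$ are convex and $[0,1]$-valued on the convex hull of $\mathcal A$. This hull is one of finitely many polytopes in $\mathbb R^k$. Fix $\eta>0$, and for each polytope fix a method with regret at most $\mathrm{ZO}(k,T)+\eta$. On the event above, Algorithm 1 has conditional expected loss at most $J_K(F)+\mathrm{ZO}(k,T)+\eta$. The complementary event adds at most $T\cdot(1/T)=1$. Let $\eta\to0$.

**Lower bound in (a).** Consider a compact convex set of dimension at most $m$. The condition on $m$ is monotone, so we may assume that the dimension equals $m$. By John's theorem, after an affine change of variables the set $\mathcal X\subseteq\mathbb R^m$ lies in the unit ball and contains the centered ball of radius $1/m$. It then contains a cube of side $2m^{-3/2}$.

For $x^*\in\mathcal X$, let $Q$ be uniform on $(1-1/T)x^*+\mathcal X/T\subseteq\mathcal X$. Convexity and $0\le f_t\le1$ give $\mathbb E_QF\le F(x^*)+1$. Moreover,
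$$\mathrm{KL}(Q)\le m\log\frac{Tm^{3/2}}2+\frac m2\log(2\pi)+\frac12\le m\log(3Tm^{3/2})\le K .$$
Hence $J_K(F)\le\inf_{\mathcal X}F+1$. The regret of any learner against the best point thus exceeds its regret against $J_K(F)$ by at most one.

**Part (b).** Given the directions, $f_t(x(\omega))$ is a linear function of the $M=\binom{k+r}r$ monomials in $\omega$ of degree at most $r$. Bubeck et al. (2012) give expected regret at most $C\sqrt{MT\log N}$ for adversarial linear bandits with $N$ actions in $\mathbb R^M$ and losses in $[-1,1]$. Run their method on $\mathcal A$, for which $N\le24^k$ by (1). By Thm. 4.1(b), with probability at least $1-1/T$ some action in $\mathcal A$ has total loss at most $q_K(F)$. The complementary event again costs at most one. ∎

## Appendix D. Limitations

Thm. 3.2 counts directions. It does not bound running time or queries, and its selection rule comes from a separation argument. Query bounds need structure on the losses, as in Thm. 4.2. The represented policy is the law of the output averaged over the directions, so independent samples require fresh directions. The regret bounds assume that the losses are fixed in advance.

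The absolute constant in Thm. 3.1 is very large, and we have not tried to optimize it or to test the method experimentally. We do not know whether $K\log(2/p)$ can be improved to $K+\log(2/p)$ for arbitrary sets.
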